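# Scheduling a Flash Crowd: When Does a File Sharing Queue Scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

One server offers a file to $N$ peers, which wake up at independent exponential times. Each peer joins a queue, stays there until its download is complete, and then becomes a server. Download sizes are i.i.d., with distribution function $G$ and finite mean. We consider any routing rule based on queue lengths that is at least as good as a uniform choice, together with FIFO, with SRPT or, under a regularity condition on $G$, with Processor-Sharing (PS). We prove that the duration of the congested regime and the average download time are, in probability, of the exact orders

$$
\int_{1/N}^1\frac{dx}{\Gamma(x)}\qquad\text{and}\qquad\int_{1/N}^1\frac{dx}{\Gamma(x)^2},
$$

where $\Gamma$ is an explicit function of $G$ and of the discipline. Among policies that do not move peers between servers, SRPT achieves the optimal orders. PS achieves them among those that do not know the sizes. An integral test follows for a single server to absorb an arbitrarily large crowd in bounded time. We also obtain an asymptotic equivalent of the duration of congestion when it diverges, for FIFO with any $G$ and for PS under further conditions on $G$ near $0$.

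## 1. Introduction

The subject of this paper is the flash crowd model of Simatos, Robert and Guillemin [12]. A file is held by one server and wanted by $N$ peers, each of which wakes up at rate $\rho$. A peer that wakes up queues at one of the current servers, and it opens a queue of its own when it has been served. The capacity of the system is thus produced by its own output.

Two questions are natural. The first, raised in [12], is how long capacity takes to catch up with demand. The second is how long peers wait. A lone server gives download times of order $N$, and the purpose of file sharing is to do better. We answer both questions for general download sizes, directly on the queueing system, and we identify policies that are optimal up to constant factors.

The orders of magnitude do not depend on the routing rule, within a class that contains both Join-the-Shortest-Queue and uniform routing. They depend on the service discipline and on the behavior of $G$ near $0$. Exponential sizes, the setting of [12], already show the contrast.

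* Under every policy that does not know the sizes, the average download time is at least of order $N$. The peers that arrive first are trapped in a few very long queues.
* Under Shortest Remaining Processing Time (SRPT), the average download time is of order $\log N$, and no policy does better. The duration of congestion and the download time of a typical peer are bounded in probability.

In general, these last two quantities are never bounded under FIFO. They are bounded under SRPT if and only if $\int_0^1\log(1/G(x))\,dx<\infty$. Under PS, with Condition (R) below, they are bounded if and only if $\int_0^1dx/G(x)<\infty$.

We also sharpen the answer to the first question. Under FIFO, congestion lasts $\log N/(\alpha+\rho)$ up to a tight error, where $\alpha$ is the Malthusian parameter of $G$. This confirms, for the duration of congestion, the expectation in [12] that the exponential assumption is inessential under FIFO. Under PS, with the hypotheses of Theorem 4, the duration is equivalent to

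$$
\int_{1/N}^1\frac{dx}{G(x)+\rho x}
$$

whenever this integral diverges. FIFO and PS, which are equivalent in [12], therefore obey different laws in general.

Earlier analyses of this transient regime replace the queues by a branching process. Yang and de Veciana [13] model the growth of capacity by an age-dependent branching process. In [12], sizes are exponential, the servers are approximated by a Yule process, and limit theorems are proved for a resulting urn model. Robert and Simatos [11] develop this urn model further. Leskelä, Robert and Simatos [6] study the stability of open versions of the system.

Three other lines of work are related. The overloaded PS queue with a single server is analyzed by Jean-Marie and Robert [5] and by Puha, Stolyar and Williams [10]. The idea of serving short jobs first in order to create servers quickly appears in the freeze-tag problem of Arkin et al. [2], an offline problem without arrivals or committed queues. Summability criteria for the explosion of branching processes are given by Amini et al. [1] for heavy-tailed offspring distributions. Here each download creates only one server, and fast growth comes from selecting short downloads among many.

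Section 2 defines the model and the function $\Gamma$. Section 3 proves lower bounds for whole classes of policies. Section 4 proves the matching upper bounds and the integral test. Section 5 gives the precise duration of congestion, and Section 6 discusses examples.

## 2. Model description

### 2.1 Problem formulation

The peers wake up at i.i.d. exponential times with a fixed parameter $\rho>0$. They are numbered in their order of arrival $a_1<\dots<a_N$. With $a_0=0$, we have

$$
a_{k+1}-a_k=\frac{\xi_k}{\rho(N-k)},\tag{1}
$$

where the $\xi_k$ are i.i.d. exponential variables with mean $1$. Peer $k$ needs an amount of service $\sigma_k$, called its *size*. The sizes are i.i.d., positive and independent of the arrivals, with distribution function $G$ and mean $1$. We write $\sigma_k=G^{-1}(U_k)$, where $U_k$ is uniform on $(0,1)$.

Every server has unit capacity, and a peer becomes a server when its service ends. Servers are numbered in their order of creation. At time $t$, let $Z(t)$ be the number of servers and $R(t)$ the number of peers still asleep, so that $Z(0)=1$ and $R(0)=N$. The download time $D_k$ of peer $k$ runs from its arrival to the end of its service, and $\overline D_N=N^{-1}\sum_kD_k$.

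**Definition 1.** For $x>0$, let $\tau_x=\inf\{t: Z(t)\ge xR(t)\}$. The *duration of the first regime* is $T_N=\tau_\rho$, the first time at which capacity reaches the input rate.

This is the time called $\widetilde T_3$ in [12], up to the convention in case of equality.

### 2.2 Policies

A *policy* sends each arriving peer to an existing server, where the peer stays until it has been served. It also decides how each server divides its capacity. It may depend on $N$, and it may use all arrival times and sizes in advance. It is *blind* if its decisions depend on the sizes only through the completions already observed. It is *non-preemptive* if each server has at most one started and unfinished download.

Let $f_m(t)$ be the fraction of servers holding fewer than $m$ peers. In particular, $f_1$ is the fraction of idle servers.

**Definition 2.** A routing rule is *balanced* if it is a randomized function of the current queue lengths and, for every $m$, it selects a server holding fewer than $m$ peers with probability at least $f_m$. A *standard policy* combines a balanced rule with one of the disciplines FIFO, PS or SRPT, used at all servers.

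Join-the-Shortest-Queue, uniform routing, and the shortest of $d$ sampled queues are all balanced. Under a standard policy, arrivals and completions almost surely never coincide.

We write $X_N=O_P(y_N)$ if $\lim_{b\to\infty}\limsup_N\mathbb P(|X_N|>by_N)=0$, and $X_N=\Omega_P(y_N)$ if $\lim_{b\downarrow0}\limsup_N\mathbb P(X_N<by_N)=0$. The notation $\Theta_P$ means that both hold. The positive constants $c$ and $C$ may change from line to line. They depend only on $G$, on $\rho$ and on any parameter shown as a subscript.

Put $z(t)=\mathbb EZ(t)$. We have $\{T_N\le t\}=\{Z(t)\ge\rho R(t)\}$, and $R(t)$ is binomial with mean $Ne^{-\rho t}$. Markov's inequality therefore gives

$$
\mathbb P(T_N\le t)\le\frac{2z(t)}{\rho Ne^{-\rho t}}+o(1)\qquad\text{whenever }Ne^{-\rho t}\to\infty.\tag{2}
$$

Next, $T_N>\tau_x+s$ implies $\rho R(\tau_x+s)>xR(\tau_x)$. For a standard policy, the memoryless property then gives

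$$
\mathbb P(T_N>\tau_x+s)\le\rho e^{-\rho s}/x.\tag{3}
$$

### 2.3 The yield of a discipline

To each discipline we associate a function $\Gamma$ on $(0,1]$ and a class of competing policies.

| Discipline | $\Gamma(x)$ | Class |
|---|---|---|
| FIFO | $x$ | blind non-preemptive policies |
| PS | $x+G(x)$ | blind policies |
| SRPT | $\sup_{y>0}\min(G(y),x/y)$ | all policies |

*Table 1: Yield functions and classes of policies.*

Each class contains the standard policies of its row. In the PS row, and only there, we assume throughout that

$$
\frac{G(y)}{y}\le C\Big(1+\frac{G(x)}{x}\Big),\qquad 0<x\le y\le1.\tag{R}
$$

This holds if $G(x)/x$ is bounded, if $G$ is concave near $0$, or if $G(x)$ is of order $x^\beta$ near $0$ for some $\beta>0$.

In all three rows, $\Gamma$ is non-decreasing, $0<\Gamma\le2$ and $\Gamma(0+)=0$. Moreover, for some $C_0\ge1$,

$$
\frac{\Gamma(y)}{y}\le C_0\frac{\Gamma(x)}{x},\qquad0<x\le y\le1.\tag{4}
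$$

For SRPT, this follows from $\Gamma(x)/x=\sup_y\min(G(y)/x,1/y)$. Relation (4) implies that $\Gamma(x)\ge cx$, and that $\Gamma(x)/x$ either is bounded or tends to infinity as $x\to0$. Define

$$
J_p=J_p(N)=\int_{1/N}^1\frac{dx}{\Gamma(x)^p},\qquad p=1,2.
$$

The following heuristic explains these integrals and is not used in the proofs. If a large batch of peers receives $x$ units of service per peer, a fraction of order $\Gamma(x)$ of them finishes. When there are $xN$ servers, each new arrival can be given about $x$ units, so $dx/dt\approx\Gamma(x)$. This leads to $J_1$. Each server created at this stage collects about $1/\Gamma(x)$ peers, which then wait for a time of the same order. This leads to $J_2$.

## 3. Lower bounds

Fix a row of Table 1 and a policy in its class. The function $v(t)=\int_0^tz(s)\,ds$ bounds the mean work done by time $t$.

**Proposition 1.** *For all $t\ge0$ and $x\in(0,1]$,*

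$$
z(t)\le2+C\,\Gamma(x)\Big(N\min(\rho t,1)+\frac{v(t)}x\Big).\tag{5}
$$

*Proof.* The mean number of arrivals by time $t$ is at most $N\min(\rho t,1)$.

*All policies.* Let $y=x/(2\Gamma(x))$. Since $x/y>\Gamma(x)$, the definition of $\Gamma$ gives $G(y)\le\Gamma(x)$. A completed download either has size at most $y$ or has used more than $y$ units of work. Hence $z(t)\le1+G(y)N\min(\rho t,1)+v(t)/y$.

*Blind policies.* Let $b_k$ be the service that peer $k$ would receive by time $t$ if its size were infinite. This variable is independent of $\sigma_k$, and it vanishes if $a_k>t$. The actual system agrees with the modified one until peer $k$ finishes. Thus peer $k$ has received $\min(\sigma_k,b_k)$ by time $t$, and it has finished if and only if $\sigma_k\le b_k$. With $\mu(b)=\mathbb E\min(\sigma_1,b)$, we obtain

$$
z(t)=1+\sum_k\mathbb EG(b_k),\qquad\sum_k\mathbb E\mu(b_k)\le v(t).\tag{6}
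$$

By concavity, $\mu(b)\ge\mu(1)\min(b,1)$. Consider separately $b\le x$, $x<b\le1$ and $b>1$. In the last two cases, use (4) and $\Gamma(1)\ge 1$. This gives

$$
G(b)\le\Gamma(x)\mathbf 1_{\{b>0\}}+C\,\frac{\Gamma(x)}{x}\,\mu(b),
$$

and (5) follows.

*Blind non-preemptive policies.* Fix $y>0$ with $G(y)\le1/4$. At most $2Z(t)$ downloads have started by time $t$, and the event that a given one has started is independent of its size. Hence $z(t)\le1+z(t)/2+v(t)/y$. ∎

**Theorem 1.** *Fix a row of Table 1, assuming (R) in the PS row. Every policy in its class satisfies*

$$
T_N=\Omega_P(J_1),\qquad\overline D_N=\Omega_P(J_2).
$$

*If $J_1\to\infty$, the download time of a uniformly chosen peer tends to infinity in probability.*

*Proof.* *Duration of the first regime.* Let $w(t)=\min(1,\max(v(t),1)/N)$. If $w<1$, apply (5) with $x=w$ and note that $N\Gamma(w)\ge c$. If $w=1$, use $z\le N+1$. In both cases $z\le C_1N\Gamma(w)$ for a constant $C_1$. Since $w'\le z/N$ almost everywhere,

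$$
\int_{1/N}^{w(t)}\frac{dx}{\Gamma(x)}\le C_1t.
$$

Suppose that $J_1$ is bounded. We have $w(t)\le1/N+2C_1t$, so $\limsup_Nz(t)/N$ tends to $0$ with $t$. Relation (2) gives $T_N=\Omega_P(1)$.

Suppose that $J_1\to\infty$. For $t\le J_1/(2C_1)$,

$$
\frac{J_1}2\le\int_{w(t)}^1\frac{dx}{\max(\Gamma(w(t)),cx)}\le C+C\log\frac2{\Gamma(w(t))}.
$$

Consequently $z(t)\le CNe^{-cJ_1}$. As $J_1\le C\log N$, Relation (2) gives $\mathbb P(T_N\le\delta J_1)\to0$ for a small constant $\delta>0$.

In this case we also have $z(t)=o(N)$ for each fixed $t$. A uniformly chosen peer has download time at most $s$ with probability at most $e^{-\rho t}+z(t+s)/N$. This proves the last assertion.

*Average download time.* Choose $y_0>0$ with $\mathbb P(\sigma_1\ge y_0)\ge1/2$, and call a peer *large* if its size is at least $y_0$. Let $P_i$ be the number of large peers sent to server $i$ during $[0,1]$. The $r$-th of them to finish cannot do so before time $ry_0$. Therefore

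$$
\sum_kD_k\ge\frac{y_0}2\sum_iP_i^2-N\ge\frac{y_0}8\sum_{n\ge 1}\Big(\frac{P_1+\dots+P_n}n\Big)^2-N.\tag{7}
$$

The second step is Hardy's inequality [4, Theorem 326].

Put $t_x=c'x/\Gamma(x)$. If the constant $c'$ is small enough, then $t_x\le1$, and (5) together with $v(t)\le tz(t)$ gives $z(t_x)\le4+Nx$.

Fix $\varepsilon\in(0,1)$. For $5/\varepsilon\le n\le N$, take $x=\varepsilon n/(5N)$. Then $\mathbb P(Z(t_x)>n)\le\varepsilon$. The number of large peers arriving by time $t_x$ is binomial, with mean at least $c\varepsilon n/\Gamma(n/N)\ge c\varepsilon n/2$. Hence there is $n_0=n_0(\varepsilon)$ such that, for each $n\in[n_0,N]$, the inequality

$$
\frac{P_1+\dots+P_n}n\ge\frac{c_\varepsilon}{\Gamma(n/N)}
$$

holds with probability at least $1-2\varepsilon$.

Give the index $n$ the weight $\Gamma(n/N)^{-2}$. By (4), the total weight of $[n_0,N]$ is at least $c_\varepsilon NJ_2$. By Markov's inequality, with probability at least $1-4\varepsilon$, the indices at which the last display fails carry at most half of this weight. Relation (7) then yields $\overline D_N\ge c_\varepsilon J_2-1$.

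Finally, $\overline D_N\ge N^{-1}\sum_k\sigma_k\ge1/2$ with probability tending to $1$. The two bounds together give $3\overline D_N\ge c_\varepsilon J_2$. ∎

## 4. Upper bounds

### 4.1 Doubling the number of servers

In this subsection the policy is standard and $\Gamma(x)/x\to\infty$ as $x\to0$. The discipline is therefore PS or SRPT. Old servers may hold very long queues, so the argument relies on the recently created ones.

Let $\kappa_j$ be the index of the first peer that finds at least $2^j$ servers, with $\kappa_j=N+1$ if there is none. Set

$$
A_j=\kappa_{j+1}-\kappa_j,\qquad R_j=N+1-\kappa_j,\qquad x_j=2^j/R_j\in(0,\infty].
$$

Then $x_0=1/N$ and $x_{j+1}\ge2x_j$. Given $K\ge2$, choose $x_*\in(0,1/2]$ such that $\Gamma(x)\ge8Kx$ on $(0,x_*]$. When $x_j\le x_*$, let $M_j=\lceil K2^j/\Gamma(x_j)\rceil$. It satisfies

$$
2^j\le M_j\le\frac{2KR_jx_j}{\Gamma(x_j)}\le\frac{R_j}4.\tag{8}
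$$

**Proposition 2.** *For every $\varepsilon>0$ there is $K$ such that, for every $N$, the following holds with probability at least $1-\varepsilon$. For all $j$ with $x_j\le x_*$,*

$$
A_j\le2M_j\qquad\text{and}\qquad a_{\kappa_{j+1}}-a_{\kappa_j}\le\frac{8M_j}{\rho R_j}.\tag{9}
$$

*Proof.* Fix $j$, and write $n=2^j$, $\kappa=\kappa_j$, $x=x_j$ and $M=M_j$. Condition on the history up to the arrival of peer $\kappa$, before this peer is routed and before its size is drawn. Assume that $x\le x_*$ and that (9) holds for all smaller indices. We show that, for large $K$, (9) fails at $j$ with conditional probability at most $e^{-cKn}$. Summing over $j$ then proves the proposition.

If $j\ge1$, then $R_{j-1}\le2R_j$, and (4) and (8) give $M_{j-1}\le4C_0M$. With the convention $A_{-1}=0$, it follows that

$$
A_{j-1}+2M\le10C_0M.\tag{10}
$$

Put $L=\lceil41C_0M/n\rceil$, so that $L\le42C_0M/n$. Call $[a_\kappa,a_{\kappa+2M}]$ the *window*, and call the peers $\kappa,\dots,\kappa+M-1$ *early*. Let $E=\{A_j>2M\}$. On $E$, there are fewer than $2n$ servers throughout the window, so fewer than $n$ downloads end in it.

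*Step 1: The length of the window.* For $\kappa\le k<\kappa+2M$, we have $R_j/2\le N-k\le R_j$. By (1) and Chernoff's bound, outside an event of probability $2e^{-cM}$,

$$
a_{\kappa+2M}-a_\kappa\le\frac{8M}{\rho R_j},\qquad\Delta:=a_{\kappa+2M}-a_{\kappa+M}\ge\frac M{2\rho R_j}\ge c_1Lx,
$$

where $c_1=\min(1,1/(84\rho C_0))$. It remains to show that $E$ is unlikely.

*Step 2: Small peers.* Let $c_2=c_1/(514C_0)$ and $p=c_2\Gamma(x)$. Set

$$
y=\frac{c_1x}{257}\quad\text{for PS},\qquad y=\frac{c_1x}{3p}\quad\text{for SRPT}.
$$

In both cases $G(y)\ge p$. For PS, since $y\le x\le x_*$, we have $G(y)\ge\Gamma(y)/2\ge p$ by (4). For SRPT, there is $y'$ with $G(y')\ge\Gamma(x)/2\ge p$ and $y'\le2x/\Gamma(x)\le y$.

Call peer $k$ *small* if $U_k\le p$. Its size is then at most $y$. Since $pM\ge c_2Kn$, we may take $K$ so large that $pM\ge64n$ and $pL\ge1$.

*Step 3: Many small peers join short queues.* Call a peer *well placed* if it joins a server holding fewer than $L$ peers. For $j\ge1$, the servers numbered $n/2+1,\dots,n$ have received no peer of index below $\kappa_{j-1}$. By (10), whenever an early peer arrives, at least $n/4$ of them hold fewer than $L$ peers. For $j=0$, the first server holds fewer than $L$ peers at these instants.

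The routing is balanced. An early peer that finds fewer than $2n$ servers is therefore well placed and small with conditional probability at least $p/8$. Compare with a binomial variable with parameters $M$ and $p/8$. On $E$, outside an event of probability $e^{-pM/64}$, at least $pM/16$ early peers are well placed and small.

*Step 4: These peers are spread over many servers.* Let $q_i$ be the number of small peers among the first $L$ well placed early peers sent to server $i$. If a server receives $L+d$ well placed early peers, it completes at least $d$ downloads in the window. On $E$, outside the exceptional event of Step 3, we thus have $\sum_{i<2n}q_i\ge pM/16-n$.

A peer is routed before its size is drawn. We may therefore take the variables $U_k$ of the well placed early peers from independent i.i.d. lists, one for each server number. Then $q_i\le B_i$, where the $B_i$ are independent binomial variables with parameters $L$ and $p$. Since

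$$
\mathbb Ee^{(B_i-2pL)^+}\le1+e^{(e-3)pL}\le2,
$$

we have $\sum_{i<2n}(q_i-2pL)^+\le pM/64$ outside an event of probability $4^ne^{-pM/64}$. Put $q_i'=\min(q_i,2pL)$. On $E$, outside the exceptional events,

$$
\sum_{i<2n}q_i'\ge\frac{pM}{32}.\tag{11}
$$

*Step 5: Completions.* Under SRPT, server $i$ completes at least $q_i'$ downloads in the window. This is clear if its $q_i$ peers all finish. Otherwise, it holds a peer of remaining size at most $y$ throughout the last $\Delta$ time units. It then completes at least $\lfloor\Delta/y\rfloor\ge\lfloor3pL\rfloor\ge2pL$ downloads.

Under PS, discard the servers that receive more than $256L$ of the peers $\kappa,\dots,\kappa+2M-1$. There are at most $2M/(256L)$ such servers, and they contribute at most $pM/64$ to (11). At any other server, the queue length is at most $257L$ from the arrival of a well placed early peer to the end of the window. Since $\Delta/(257L)\ge y$, its $q_i$ peers all finish.

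In both cases at least $pM/64\ge n$ downloads end in the window, which is impossible on $E$. The conditional probability that (9) fails is thus at most $2e^{-cM}+(1+4^n)e^{-pM/64}$. For large $K$, this is at most $e^{-cKn}$. ∎

### 4.2 Asymptotic analysis

We can now prove the main result.

**Theorem 2.** *Consider a standard policy, assuming (R) if the discipline is PS. Then*

$$
T_N=\Theta_P\Big(\int_{1/N}^1\frac{dx}{\Gamma(x)}\Big),\qquad\overline D_N=\Theta_P\Big(\int_{1/N}^1\frac{dx}{\Gamma(x)^2}\Big).
$$

*Both orders are optimal in the corresponding class of Table 1. If $\int_0^1dx/\Gamma(x)<\infty$, the download time of a uniformly chosen peer is $O_P(1)$.*

*Proof.* By Theorem 1, only the upper bounds are needed. If $\Gamma(x)/x$ is bounded, then $J_1$ and $J_2$ are of orders $\log N$ and $N$. The bounds then follow from $T_N\le a_N$ and $D_k\le\sum_l\sigma_l$.

Assume from now on that $\Gamma(x)/x\to\infty$. Fix $\varepsilon>0$, let $\mathcal E$ be the event of Proposition 2, and take $N>1/x_*$.

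*Duration of the first regime.* Let $j_*$ be the first $j$ with $x_j>x_*$. On $\mathcal E$, peer $\kappa_{j_*}$ exists by (8) and (9), and $Z\ge x_*R$ when it arrives. Hence

$$
\tau_{x_*}\le a_1+\frac{16K}\rho\sum_{j<j_*}\frac{x_j}{\Gamma(x_j)}\le a_1+CKJ_1.
$$

The last step uses (4) and the fact that the intervals $[x_j,2x_j)$, $j<j_*$, are disjoint subsets of $[1/N,1]$. Relation (3) gives $T_N=O_P(J_1)$.

*Average download time.* On $\mathcal E$, for all $j$ with $2^j\le N$,

$$
A_j\le C_\varepsilon\frac{2^j}{\Gamma(2^j/N)}.\tag{12}
$$

For $j<j_*$, this follows from (9) and $x_j\ge2^j/N$. For $j\ge j_*$, it follows from $A_j\le R_j\le2^j/x_*$. Also, $A_j=0$ when $2^j>N$.

Apply $2ab\le a^2+b^2$ to the identity $A_iA_j2^{-j}=(A_i2^{-i/2})(A_j2^{-j/2})2^{-(j-i)/2}$. With (12) and (4), this gives on $\mathcal E$

$$
\sum_k\frac k{Z(a_k)}\le\sum_{i\le j}A_iA_j2^{-j}\le4\sum_jA_j^22^{-j}\le C_\varepsilon NJ_2.\tag{13}
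$$

Let $\ell_k$ be the length of the queue joined by peer $k$, this peer included. Just before $a_k$, the queues hold $k-Z(a_k)$ peers in total. Since the routing is balanced, the conditional means of $\ell_k$ and of $\sigma_k\ell_k$, given the history up to this arrival, are at most $k/Z(a_k)$.

We now count delays by pairs, as is customary in scheduling (see for instance [7]). Say that two peers *meet* if they are at the same server at the same time. Under PS or SRPT, while peer $k$ is present, no peer at its server receives more than $\sigma_k$ units of service. Two peers that meet therefore delay each other by a total of at most twice the size of the later one. Hence

$$
\sum_kD_k\le2\sum_k\sigma_k\ell_k.
$$

Stop the last sum just before the partial sums of $k/Z(a_k)$ exceed the right-hand side of (13). The stopped sum has mean at most $C_\varepsilon NJ_2$, and on $\mathcal E$ it equals the full sum. Thus $\overline D_N=O_P(J_2)$.

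*A typical peer.* Suppose that $\int_0^1dx/\Gamma(x)<\infty$. On $\mathcal E$, Relation (12) gives

$$
\kappa_j\le1+C_\varepsilon N\int_0^{2^j/N}\frac{dx}{\Gamma(x)},\qquad 2^j\le N.
$$

Let $\mathcal L$ be the set of peers that find at least $\delta N$ servers. If $\delta$ is small enough and $N$ is large, then $\mathcal L$ omits at most $\varepsilon N$ peers on $\mathcal E$.

The ratio $D_k/\sigma_k$ is at most one plus the number of peers that $k$ meets. Since $\mathcal L$ is a final segment of $\{1,\dots,N\}$,

$$
\mathbb E\sum_{k\in\mathcal L}\frac{D_k}{\sigma_k}\le2\,\mathbb E\sum_{k\in\mathcal L}\ell_k\le\frac{2N}\delta.
$$

For a uniformly chosen $k$, we get $\mathbb P(D_k>b\sigma_k)\le2\varepsilon+2/(\delta b)$. This proves the last assertion. ∎

**Corollary 1 (Integral test).** *Consider a standard policy, assuming (R) for PS. Either $T_N$ and the download time of a uniformly chosen peer are both $O_P(1)$, or both tend to infinity in probability. The first case never occurs under FIFO. It occurs*

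$$
\text{under PS if and only if }\int_0^1\frac{dx}{G(x)}<\infty,
$$

$$
\text{under SRPT if and only if }\int_0^1\log\frac1{G(x)}\,dx<\infty.
$$

*When the test fails, both quantities diverge under every policy of the corresponding class.*

*Proof.* By Theorems 1 and 2, the criterion is $\int_0^1dx/\Gamma(x)<\infty$. For PS, this condition forces $\Gamma(x)/x\to\infty$, and hence $\Gamma\sim G$ at $0$. The converse follows from $\Gamma\ge G$.

For SRPT and $p\in(0,1)$, we have $\Gamma(x)<p$ if and only if $x<pG^{-1}(p)$. Therefore

$$
\int_0^1\frac{dx}{\Gamma(x)}=1+\int_0^1\min\big(1,pG^{-1}(p)\big)\frac{dp}{p^2}.
$$

This is finite if and only if $G^{-1}(p)/p$ is integrable near $0$. By Fubini's theorem, that is the stated condition. ∎

## 5. Duration of the first regime

Throughout this section the policy is standard.

### 5.1 Short queues are rare

The next estimate takes the place of the assumption that servers are always busy.

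**Proposition 3.** *For every integer $m\ge1$ and every $x>0$,*

$$
\mathbb E\int_0^{\tau_x}f_m(t)\,dt\le\frac{2mx}\rho.
$$

*Proof.* Let $Q_i$ be the queue length at server $i$. Let $F(t)$ count the peers that, by time $t$, have joined a server holding fewer than $m$ peers. The quantity $\sum_i(m-Q_i)^+$ starts at $m$. It increases by at most $m+1$ per completion and decreases by $1$ at each jump of $F$. Thus $F\le2mZ$.

If the last jump of $F$ in $(0,\tau_x]$ occurs at time $s$, then $F(\tau_x)\le2mZ(s-)\le2mxR(s-)$. Since $R$ is non-increasing,

$$
\int_{(0,\tau_x]}\frac{dF(t)}{R(t-)}\le2mx.
$$

The intensity of $F$ is at least $\rho Rf_m$. Taking expectations concludes the proof. ∎

This result also supports Definition 1. The integral of the idle fraction over $[0,T_N]$ has mean at most $2$. After $T_N$, at most $Z(T_N)/\rho$ peers arrive, so the number of busy servers never exceeds $(1+1/\rho)Z(T_N)$.

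### 5.2 The FIFO discipline

Let $\alpha>0$ be the solution of $2\,\mathbb Ee^{-\alpha\sigma_1}=1$. Let $(Y(t))$ be the Bellman–Harris process, started from one individual, in which each individual splits in two after a lifetime with distribution $G$. We use two classical facts:

$$
\sup_te^{-\alpha t}\,\mathbb EY(t)<\infty,\qquad Y^*:=\sup_te^{-\alpha t}Y(t)<\infty\quad\text{a.s.}\tag{14}
$$

They follow from the convergence of $e^{-\alpha t}Y(t)$ and of its mean, along the lattice if $G$ is lattice. See Nerman [9], and Gatzouras [3] for the lattice case.

**Theorem 3.** *Under FIFO, for every $G$ and every balanced routing rule,*

$$
T_N=\frac{\log N}{\alpha+\rho}+O_P(1).
$$

*Proof.* Label the servers by their genealogy, and attach to each one an independent i.i.d. list giving the sizes of its successive downloads. This does not change the law of the system. If no server were ever idle, the number of servers would be $Y(t)$. Hence $Z\le Y$. With $t_N=\log N/(\alpha+\rho)$, Relations (2) and (14) give

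$$
\limsup_N\mathbb P(T_N\le t_N-b)\le Ce^{-(\alpha+\rho)b}.
$$

For the upper bound, we adapt the martingale of [9] to the presence of idle servers. Let $r_i(t)$ be the work that server $i$ must still do before its next completion. For an idle server, this is the next size on its list. Put $X(t)=\sum_ie^{-\alpha r_i(t)}$, so that $X\le Z$.

The term of a busy server grows at exponential rate $\alpha$. At a completion, $X$ jumps by $\zeta=e^{-\alpha\sigma}+e^{-\alpha\sigma'}-1$, where $\sigma$ and $\sigma'$ are fresh sizes. This jump is centered, and $|\zeta|\le1$. Summing over the completions, which occur at times $S$, we see that

$$
W(t):=X(0)+\sum_{S\le t}e^{-\alpha S}\zeta_S=e^{-\alpha t}X(t)+\alpha\int_0^te^{-\alpha u}\sum_{i\text{ idle}}e^{-\alpha r_i(u)}\,du
$$

is a martingale. By (14), for $t\ge s$,

$$
\mathbb E(W(t)-W(s))^2\le\int_s^\infty2\alpha e^{-2\alpha u}\,\mathbb EY(u)\,du\le Ce^{-\alpha s}.\tag{15}
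$$

Moreover,

$$
e^{-\alpha t}Z(t)\ge W(t)-\alpha Y^*\int_0^tf_1(u)\,du.\tag{16}
$$

Let $W^Y$ be the same martingale for the system that is never idle. It is non-negative and bounded in $L^2$, with mean $1/2$. By the branching property, the probability $q$ that its limit vanishes satisfies $q=q^2$. The limit is therefore almost surely positive.

Fix a time $s$ at which $Y$ almost surely does not jump. This excludes only countably many values. For every $x>0$, we have $\mathbb P(\tau_x>s)\to1$. Proposition 3 then shows that $\int_0^sf_1\to0$ in probability. The total idle time of all servers during $[0,s]$ is at most $Y(s)\int_0^sf_1$, and it bounds the delay accumulated up to time $s$ along any line of descent. Hence $W(s)\to W^Y(s)$ in probability.

Take $s$ large and use (15). For every $\varepsilon>0$, there is $c_\varepsilon>0$ such that $\mathbb P(W(t_N)\ge c_\varepsilon)\ge1-\varepsilon$ for large $N$. By Proposition 3, we can choose $x<c_\varepsilon/4$ so small that $\alpha Y^*\int_0^{\tau_x}f_1\le c_\varepsilon/2$ with probability at least $1-\varepsilon$.

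On these two events, if $\tau_x>t_N$, then (16) gives

$$
R(t_N)>Z(t_N)/x>2e^{\alpha t_N}=2Ne^{-\rho t_N}.
$$

The probability of this inequality tends to $0$. Thus $\limsup_N\mathbb P(\tau_x>t_N)\le2\varepsilon$, and (3) concludes the proof. ∎

### 5.3 The Processor-Sharing discipline

Set $h(x)=G(x)/x$ and

$$
I_N=\int_{1/N}^1\frac{dx}{G(x)+\rho x}=\int_0^{\log N}\frac{du}{h(e^{-u})+\rho}.
$$

**Theorem 4.** *Assume that $G$ is absolutely continuous near $0$, and that one of the following conditions holds:*

*(i) $h$ has a finite limit $\gamma\ge0$ at $0$;*

*(ii) $h$ is non-increasing near $0$, and $h(0+)=\infty$.*

*Consider PS with any balanced routing rule. If $I_N$ is bounded, then $T_N=\Theta_P(1)$. Otherwise $T_N/I_N\to1$ in probability. In case (ii) with $I_N\to\infty$, every blind policy satisfies $\mathbb P(T_N\le(1-\eta)I_N)\to0$ for all $\eta>0$.*

*Proof.* Each condition implies (R), and $I_N$ is of the order of $J_1$. By Theorem 2, we may assume that $I_N\to\infty$. Fix a small $\eta>0$ and put $t_0=2I_N$.

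*Step 1: Attained service.* Choose $\delta>0$ such that $G(\delta)<1$ and $G$ is absolutely continuous on $[0,\delta]$. Let $s_k(t)$ be the service received by peer $k$. Let $\Pi(t)$ count the completed downloads of size at most $\delta$. In the filtration of the observed arrivals, routing decisions and completions, $\Pi$ has the continuous compensator

$$
H(t)=\sum_k\Lambda(\min(s_k(t),\delta)),\qquad\Lambda=-\log(1-G)\ge G.
$$

Indeed, an unfinished peer with $s_k<\delta$ completes at rate $\Lambda'(s_k)\,ds_k/dt$.

Let $\Phi_i(t)$ be the integral of $1/\max(Q_i,1)$ from the creation of server $i$ to time $t$. No peer at server $i$ has received more than $\Phi_i(t)$. Define

$$
\Phi(t)=\int_0^t\frac1{Z(u)}\sum_i\frac{du}{\max(Q_i(u),1)}.
$$

Since $Z$ is non-decreasing, $\sum_i\Phi_i(t)\le Z(t)\Phi(t)$. Consequently

$$
\#\{i:\Phi_i(t)>b\}\le Z(t)\Phi(t)/b.\tag{17}
$$

We also have $\Phi'\le\sum_{l\ge0}2^{-l}f_{2^{l+1}}$. Apply Proposition 3 and the inequality $\min(a,b)\le a^\eta b^{1-\eta}$. For $x\le1/t_0$, this gives

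$$
\mathbb E\Phi(\tau_x\wedge t_0)\le\sum_{l\ge0}2^{-l}\min\big(t_0,2^{l+2}x/\rho\big)\le C_\eta x^{1-2\eta}.\tag{18}
$$

*Step 2: The upper bound.* Fix $\varepsilon>0$. There is $B>0$ such that, for large $N$, the following three properties hold together with probability at least $1-\varepsilon$.

(a) For all $t$, $Z(t)\ge(1-\eta)H(t)-B$.

(b) For every $x=e^{-u}\le1/t_0$ with $u$ an integer, $\Phi(\tau_x\wedge t_0)\le x^{1-3\eta}$.

(c) Whenever $R(t)\ge t_0$, we have $1/2\le R(t)e^{\rho t}/N\le2$.

For (a), choose $\lambda>0$ with $1-e^{-\lambda}=(1-\eta)\lambda$, and apply the maximal inequality to the non-negative supermartingale $\exp((1-e^{-\lambda})H-\lambda\Pi)$. Property (b) follows from (18) and a union bound. For (c), apply Kolmogorov's inequality to the partial sums of $(\xi_k-1)/(N-k)$, whose total variance in the relevant range is $O(1/t_0)$.

Work on this event. Let $K\ge(B+3)/\eta$ be an integer, and define

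$$
\theta(t)=\int_0^t(1-\eta-f_1(s))^+\,ds,\qquad r(u)=\inf\{h(b):0<b\le e^{-(1-4\eta)u}\}.
$$

Take $x=e^{-u}$ as in (b). Put $\varphi=x^{1-4\eta}$ and $V(t)=\sum_k\min(s_k(t),\varphi)$. For large $N$, we have $\varphi\le\delta$, so $H\ge r(u)V$.

By (17) and (b), before time $\tau_x\wedge t_0$ the fraction of servers with $\Phi_i>\varphi$ is at most $x^\eta\le\eta$. Each other busy server increases $V$ at unit rate. Thus $dV\ge Z\,d\theta$.

Let $s=\tau_{xe^{-K}}$, $n=Z(s)$ and $r'=(1-\eta)r(u)$. On $[s,\tau_x\wedge t_0)$, property (a) gives $Z\ge\max(n,r'V-B)$. We claim that, on this interval,

$$
Z(t)\ge n\exp\big(r'(\theta(t)-\theta(s))-B-1\big).
$$

This is clear until $r'(\theta(t)-\theta(s))$ reaches $B+1$. At that moment, $r'V-B\ge n(B+1)-B\ge n$. From then on, $r'V-B$ grows at exponential rate at least $r'$ in the clock $\theta$, which proves the claim.

On the same interval, $Z(t)<xR(t)$. Also $n\ge xe^{-K}R(s)$, and $R(t)\le4R(s)e^{-\rho(t-s)}$ by (c). Since $t-s\ge\theta(t)-\theta(s)$, we conclude that

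$$
(r'+\rho)(\theta(t)-\theta(s))\le K+B+3\le(1+\eta)K.
$$

Let $u_0$ be the smallest multiple of $K$ with $u_0\ge\log t_0$, and put $\tau=\tau_{e^{-u_0}}$. Sum the resulting bounds on the increments of $\theta$ over the multiples $u$ of $K$ in $[u_0,\log N)$. Since $\tau_x=0$ for $x\le1/N$ and $r$ is non-decreasing,

$$
\theta(\tau\wedge t_0)\le\frac{1+\eta}{1-\eta}\int_0^{\log N}\frac{du}{r(u)+\rho}\le\frac{1+\eta+o(1)}{(1-\eta)(1-4\eta)}\,I_N.
$$

The last step is a change of variables. It uses the equivalence $\rho+\inf_{b\le x}h(b)\sim\rho+h(x)$ as $x\to0$, which holds in both cases (i) and (ii).

Now $\theta(t)\ge(1-\eta)t-\int_0^tf_1$, and $\int_0^\tau f_1\to0$ in probability by Proposition 3. Hence $\tau\wedge t_0\le(1+C\eta)I_N$ with probability at least $1-\varepsilon-o(1)$. For small $\eta$, this bound is less than $t_0$, so it holds for $\tau$ itself. Finally, (3) gives $T_N-\tau=O_P(\log t_0)$. This proves the upper bound.

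*Step 3: The lower bound in case (i).* Here $I_N\sim\log N/(\gamma+\rho)$. Take $\delta$ so small that $\Lambda(b)\le(\gamma+\eta)b$ on $[0,\delta]$. Then $H(t)\le(\gamma+\eta)\int_0^tZ$.

A download of size greater than $\delta$ can end only at a server with $\Phi_i>\delta$. Each server completes at most $t_0/\delta$ such downloads by time $t_0$. By (17), for $t\le t_0$,

$$
Z(t)\le1+\Pi(t)+Z(t)\Phi(t)\,t_0/\delta^2.
$$

Let $\nu$ be the minimum of $t_0$ and the first time at which $\Phi$ reaches $\eta\delta^2/t_0$. Gronwall's lemma gives

$$
\mathbb EZ(t\wedge\nu)\le2e^{\gamma't},\qquad\gamma'=\frac{\gamma+\eta}{1-\eta}.
$$

Take $x=N^{-\eta}$ and $t=(1-2\eta)\log N/(\gamma'+\rho)$. For large $N$, we have $t\le t_0$. By (18), $\mathbb P(\nu<\tau_x\wedge t_0)\to0$. Outside this event, $\tau_x\le t$ implies $Z(t\wedge\nu)\ge xR(t)$. The right-hand side is equivalent in probability to $N^\eta e^{\gamma't}$. Markov's inequality gives $\mathbb P(T_N\le t)\le\mathbb P(\tau_x\le t)\to0$.

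*Step 4: The lower bound in case (ii).* This step applies to every blind policy. Choose $\delta'\in(0,1]$ such that, on $(0,\delta']$, the function $h$ is non-increasing and $\mu(b)\ge b/(1+\eta)$. Choose $x'\le\delta'$ with $h(x')\ge\max(1/\eta,1/\mu(\delta'))$. For $x\le x'$ and every $b\ge0$,

$$
G(b)\le G(x)+(1+\eta)h(x)\mu(b).
$$

By (6), $z\le1+NG(x)+(1+\eta)h(x)v$. Take $x=w(t)$, where now $w=\eta\max(v,1)/N$. As long as $w\le x'$, we have $NG(w)\ge1$, and therefore

$$
z\le\frac{1+3\eta}\eta\,NG(w),\qquad w'\le(1+3\eta)G(w).
$$

Let $t=(1-4\eta)I_N$. Since $\int_{\eta/N}^{x'}dx/G(x)\ge I_N-O(1)$, we find that $w(t)<x'$ for large $N$, and that

$$
\int_{w(t)}^{x'}\frac{dx}{G(x)}\ge\eta I_N-O(1).
$$

In particular, $w(t)\to0$. Split this integral at $G(w(t))$. The first part is at most $1$. The second is $o(\log(1/G(w(t))))$, because $h(0+)=\infty$.

Thus $I_N=o(\log(1/G(w(t))))$, which gives $z(t)=o(Ne^{-\rho t})$. As $I_N=o(\log N)$, Relation (2) applies and yields $\mathbb P(T_N\le t)\to0$. ∎

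## 6. Discussion

Suppose that $G(x)$ is of order $x^\beta$ near $0$, as for gamma and Weibull distributions with shape parameter $\beta$. For SRPT, $\Gamma(x)$ is then of order $x^{\beta/(1+\beta)}$. Theorem 2 gives the orders of Table 2, where the exponential distribution corresponds to $\beta=1$.

| Discipline | Range | $T_N$ | $\overline D_N$ |
|---|---|---|---|
| FIFO | all $\beta$ | $\log N$ | $N$ |
| PS | $\beta\ge1$ | $\log N$ | $N$ |
| PS | $1/2<\beta<1$ | $1$ | $N^{2\beta-1}$ |
| PS | $\beta=1/2$ | $1$ | $\log N$ |
| PS | $\beta<1/2$ | $1$ | $1$ |
| SRPT | $\beta>1$ | $1$ | $N^{(\beta-1)/(\beta+1)}$ |
| SRPT | $\beta=1$ | $1$ | $\log N$ |
| SRPT | $\beta<1$ | $1$ | $1$ |

*Table 2: Orders of magnitude in probability, for any balanced routing rule.*

A short first regime does not imply a short average download time. Capacity that is created later is of no use to the peers already committed to the first servers.

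If $G$ has a density $g$ that is finite and continuous at $0$, the first regime lasts about $\log N/(\alpha+\rho)$ under FIFO and $\log N/(g(0)+\rho)$ under PS. For exponential sizes, $\alpha=g(0)=1$. This proves the value $\log N/(1+\rho)$ suggested by the deterministic urn model of [12]. Intermediate orders also occur. If $G(x)=x\log(1/x)$ near $0$, Theorem 4 gives $T_N/\log\log N\to1$ in probability under PS.

The test $\int_0^1dx/\Gamma(x)<\infty$ is Osgood's condition [8] for the equation $x'=\Gamma(x)$ to have a solution that leaves $0$. One server among $N$ peers corresponds to the initial value $0$ in the limit. Our results show that the number of servers reaches the scale $N$ in bounded time exactly when such a solution exists.

All the gains come from short downloads, which arise for instance when peers fetch only the part of a file that they lack. If sizes are bounded away from $0$, then $\Gamma(x)$ is of order $x$ in every row of Table 1. By Theorem 1, no policy then achieves an average download time of order less than $N$. To do better, one must change the model, for example by delaying requests or by letting peers change server.

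## 7. Conclusion

In the file sharing queue of [12], one function $\Gamma$ determines the orders of both the duration of congestion and the average download time. Uniform routing achieves the same orders as Join-the-Shortest-Queue. A change of discipline, on the other hand, can reduce the average download time from order $N$ to order $1$.

Several questions are left open. We have not treated PS without Condition (R), and we have not obtained limit laws for the rescaled variables. The last time at which no server is idle is not analyzed here. Neither is the multi-class network that arises when the file is split into chunks.
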